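# Spectral gaps of Clifford and Clifford+T walks from their second moments

Claude

*Autonomous unpublished manuscript*

> We bound the spectral gap of random Clifford and Clifford+$T$ circuits, in all representations at once, in terms of the gap $\lambda$ of the classical Markov chain that they induce on Pauli operators. For an arbitrary distribution of $n$-qubit Clifford unitaries, mixed evenly with a random Pauli rotation on two fixed qubits, the gap lies between $\Omega(\lambda/\log n)$ and $\lambda$. For rotations $e^{\mathrm i\theta P/2}$ with an arbitrary distribution of $P$, and with $\theta$ a uniform multiple of $\pi/2$ or of $\pi/4$, the gap is $\Theta(\lambda)$. In particular, the analogue of Aldous' spectral gap conjecture holds, up to an absolute constant, for $\mathsf{Sp}(2n,\mathbb F_2)$ with arbitrarily weighted transvections. The second result extends to connected sets of Pauli operators that generate a proper subgroup, unless they describe free fermions. The proofs use the spectral measure of a group of controlled Pauli gates.

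## 1 Introduction

A random quantum circuit approaches a unitary $t$-design at a rate set by the spectral gap of its $t$-th moment operator. When the circuit consists of Clifford gates and random Pauli rotations, one block of the second moment operator is a classical Markov chain that describes how a Pauli operator spreads. We show that for two broad classes of circuits this chain controls every moment.

Let $\mathbf P_n$ be the set of nonidentity $n$-qubit Pauli operators. We take unitaries modulo phases, so the Clifford group $\mathsf{Cl}_n$ is a subgroup of $\mathsf{PU}(2^n)$. A *random rotation about* $P\in\mathbf P_n$ is $e^{\mathrm i\theta P/2}$, where $\theta$ is uniform in one of three subgroups of $\mathbb R/2\pi\mathbb Z$:

- the multiples of $\pi/2$ (*Clifford angles*), with target group $G=\mathsf{Cl}_n$;
- the multiples of $\pi/4$ (*$T$ angles*), with $G=\mathsf{PU}(2^n)$;
- the whole circle, with $G=\mathsf{PU}(2^n)$.

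Every result below holds for each of the three choices. The spectral gap of a distribution $\xi$ on $G$ is
$$\Delta(\xi)=\inf_{\rho,\psi}\ \tfrac12\,\mathbb E_{g\sim\xi}\|\psi-\rho(g)\psi\|^2, \tag{1}$$
where $\psi$ ranges over unit vectors in finite dimensional unitary representations $\rho$ of $G$ without invariant vectors.

Let $\xi_0$ be obtained from $\xi$ by giving every rotation Clifford angles. Conjugation by $g\sim\xi_0$ is a Markov chain on $\mathbf P_n$, the *Pauli chain*. Its gap $\lambda(\xi)$ is the infimum (1) for $\xi_0$, restricted to mean-zero functions on $\mathbf P_n$. Throughout, $c>0$ is an absolute constant.

**Theorem 1.1.** *Let $n\ge2$, let $\nu$ be any distribution on $\mathsf{Cl}_n$, and let $B$ consist of the 15 nonidentity Pauli operators on the first two qubits. Let $\xi$ be the equal mixture of $\nu$ and a random rotation about a uniform element of $B$. Then*
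$$\frac{c\,\lambda(\xi)}{\log n}\le\Delta(\xi)\le\lambda(\xi).$$
*The logarithm is absent in two situations.*

*(a) If, for each $g$ in the support of $\nu$, some element of $gBg^{-1}$ acts nontrivially on the first two qubits, then $\Delta(\xi)\ge c\lambda(\xi)$.*

*(b) For every $\nu$ and at least two thirds of all $h\in\mathsf{Cl}_n$, replacing $B$ by $hBh^{-1}$ gives $\Delta(\xi)\ge c\lambda(\nu)$.*

For walks made only of rotations, neither the extra gate nor the logarithm is needed. We regard a set $S\subseteq\mathbf P_n$ as a graph whose edges are the anticommuting pairs. We call $S$ *free* if there is a map $\partial$ from $S$ to the two-element subsets of some set such that $P$ and $Q$ anticommute exactly when $|\partial P\cap\partial Q|=1$. This is the commutation pattern of products of two Majorana operators [CF20].

**Theorem 1.2.** *Let $w$ be any distribution on $\mathbf P_n$, and let $\xi$ be a random rotation about $P\sim w$. Then*
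$$c\,\lambda(\xi)\le\Delta(\xi)\le\lambda(\xi).$$
*If the support $S$ of $w$ is connected and not free, the same bounds hold when $G$ is the closed group generated by the rotations and $\lambda(\xi)$ is the least nonzero eigenvalue of the Laplacian of the Pauli chain.*

The method also gives explicit bounds.

**Theorem 1.3.** *Let $S$ be connected and not free, let $w$ be uniform on $S$, and let $G$ be the closed group generated by the rotations.*

*(a) We have $\Delta\ge c/(n^2|S|)$. This covers every universal set on $n\ge3$ qubits, and its order is attained by a universal set of size $2n+1$.*

*(b) Suppose each element of $S$ anticommutes with at most $d$ others and lies in a connected, non-free subset of $S$ of size at most $d$. Then $\Delta=\Theta_d(1/|S|)$.*

We make no attempt to optimize the constants. We do not know whether the logarithm in Theorem 1.1 is necessary, or whether $c=1$ is possible in Theorem 1.2 for Clifford angles.

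### 1.1 Earlier spectral gap bounds

Haah, Liu and Tan [HLT24] defined random Pauli rotations for a general distribution $w$. They analyzed the uniform one and obtained a gap $\Omega(1/t)$ in the $t$-th moment. Chen et al. [CHH+24] reduced the dependence on $t$ to a polylogarithm for brickwork circuits, up to exponentially large $t$. Baer and Haah [BH26] then proved constant gaps in all representations for uniform Pauli rotations, for brickwork circuits, and for the Clifford versions of both.

Dong and Fan [DF26] computed such gaps exactly and treated certain weighted walks on paths and triangles. Their values show that $c=1$ is impossible in Theorem 1.2 for continuous angles. Particular generating sets of bounded size with a constant gap are built in [ABH+26, LH26]. These works concern specific ensembles, whereas $\nu$ and $w$ above are arbitrary.

The prototype for Theorem 1.2 is Aldous' conjecture, proved by Caputo, Liggett and Richthammer [CLR10]: with any weights on transpositions, the walk on the symmetric group has the same gap as a single particle. Extensions to wreath products, and to unitary walks on coordinate subspaces, are studied in [LP26, AP26]. See [PP20] for the question of arbitrary generators of the symmetric group. We do not use the octopus inequality of [CLR10].

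### 1.2 Implications

**Designs from Clifford ensembles.** The lazy version of $\xi$ has a moment operator of norm at most $(1-\Delta/2)^{1/2}$ off the invariant vectors. When $G=\mathsf{PU}(2^n)$, it is therefore a $t$-design with relative error $\varepsilon$ after $O(\Delta^{-1}(nt+\log\frac1\varepsilon))$ steps [BHH16, HLT24]. In Theorem 1.1 this is $O(\lambda^{-1}\log n\,(nt+\log\frac1\varepsilon))$ steps, for all $t$. The doped circuits of [HMH+20] use independent uniformly random Cliffords. Here the Clifford circuit may have any depth and any correlations between its gates, and it may be deterministic.

**Cayley graphs and Schreier graphs.** The group $\mathsf{Sp}(2n,\mathbb F_2)$ is a quotient of $\mathsf{Cl}_n$, and the Pauli chain is the induced walk on nonzero vectors. By Theorem 1.2, for any weights on transvections, the Cayley graph and the Schreier graph on nonzero vectors have the same gap up to an absolute constant. By Theorem 1.1, the two gaps agree up to a factor $O(|\Sigma|\log n)$ for every generating set $\Sigma$ that contains generators of the standard $\mathsf{Sp}(4,\mathbb F_2)$.

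**Lattice circuits with symmetries.** Theorem 1.3(b) allows any number of conserved Pauli operators. It applies, for example, to the Ising gates $\{X_i,Z_iZ_j\}$ on a square lattice. By the detectability lemma [AAV16], a circuit that applies each rotation of such a set once has a constant gap.

### 1.3 Overview of the argument

Suppose the walk barely moves a unit vector $\psi$, and call a gate cheap if it barely moves $\psi$. We show that every Pauli rotation is cheap, which contradicts the known gap for uniform weights.

Fix a control qubit. The Pauli gates controlled on it commute up to one cheap gate, so $\psi$ has a spectral measure for them. This measure lives essentially on Pauli operators, and it is nearly invariant under cheap Cliffords that fix the control. If the Pauli chain forces it onto the trivial character, then all controlled Pauli gates are cheap, and hence so are all rotations. This use of a spectral measure is the classical method for relative property (T) [Sha99, Kas07].

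The difficulty is that the walk does not fix the control. We show that the control can be moved back cheaply when its old and new positions are linked by a few cheap rotations. For Theorem 1.1, a dimension count provides a link with probability $\Omega(n^{-2})$, and this suffices at a logarithmic price. For Theorem 1.2, we place the control in the cheapest non-free set of six generators. All cheaper generators then act as free fermions, and we find the link by following one fermion.

## 2 Pauli operators and quadratic forms

Let $\mathcal P=\{\mathrm i^kP\}$ be the Pauli group and let $V=\mathcal P/\{\pm1\}\cong\mathbb F_2^{2n+1}$, written additively. We use the same letter for an element of $\mathcal P$ and its class, and write $\hat v$ for a representative of $v\in V$. Define
$$\hat v^2=(-1)^{q(v)},\qquad \hat u\hat v=(-1)^{\langle u,v\rangle}\hat v\hat u .$$
Then $q(u+v)=q(u)+q(v)+\langle u,v\rangle$. Let $z$ be the class of $\mathrm i\mathbf 1$. We identify $P\in\mathbf P_n$ with the class of $\mathrm iP$ and call it an *axis*. The axes are the vectors $v\ne z$ with $q(v)=1$.

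A Clifford $g$ acts on $V$ by conjugation, written $v\mapsto gv$, and preserves $q$. The *quarter turn* $R_u=e^{\pi\hat u/4}$ about an axis $u$ acts as the transvection $T_uv=v+\langle u,v\rangle u$.

The *closure* $\overline C$ of a set $C$ of axes is its orbit under the group generated by $\{T_u:u\in C\}$. Equivalently, it is the smallest superset of $C$ that contains the sum of any two of its anticommuting elements. If $\langle u,v\rangle=1$, then $T_uT_vu=v$. Hence the closure of a connected set is a single orbit.

For a subspace $W\le V$, let $\operatorname{rad}W=W\cap W^\perp$, and call $\dim (W/\operatorname{rad}W)$ the *rank* of $W$. The set
$$N(W)=\{v\in W\setminus\operatorname{rad}W:\ q(v)=1\}$$
is a closed set of axes, and $N(V)=\mathbf P_n$.

**Lemma 2.1.** *Let $W$ have rank $2r$. On any affine subspace of $W$ of codimension $k<r$, the form $q$ takes each value on at least a quarter of the points. If $r\ge2$, then $N(W)$ spans $W$. If $r\ge3$, every nonzero linear functional on $W$ equals $1$ on at least $|W|/10$ elements of $N(W)$.*

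*Proof.* The direction space has rank at least $2r-2k>0$, so it contains $x,y$ with $\langle x,y\rangle=1$. The four values of $q$ on any coset of $\operatorname{span}\{x,y\}$ sum to $1$, so both values occur there. It follows that a nonzero functional equals $1$ on at least $(1/8-4^{-r})|W|$ elements of $N(W)$, which gives the other claims. ∎

From now on we fix $\rho$ and $\psi$ as in (1). Define the *length* of $g\in G$, the *cost* of an axis $u$, and the energy by
$$|g|=\|\psi-\rho(g)\psi\|,\qquad \delta(u)=\max_\theta|e^{\theta\hat u/2}|,\qquad \mathcal E=\tfrac12\,\mathbb E_{g\sim\xi}|g|^2,$$
where $\theta$ ranges over the chosen angles. Length is subadditive and invariant under inversion. Let $K_u$ be the average of $\rho$ over the rotations about $u$, which is an orthogonal projector. A random rotation about $u$ has energy $\|(1-K_u)\psi\|^2$, and
$$\|(1-K_u)\psi\|\le\delta(u)\le2\|(1-K_u)\psi\|,\qquad \delta(gu)\le\delta(u)+2|g| \tag{2}$$
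for every Clifford $g\in G$. Passing to Clifford angles enlarges $K_u$, so the energy of $\xi_0$ is at most $\mathcal E$.

By (2), *if a set of boundedly many axes has costs at most $s$, then its closure has costs $O(s)$.* We use this repeatedly.

We also use walks in continuous time. Given a finite measure $m$ on a finite group, let $g_r$ be the position at time $r$ of the walk that starts at $1$ and multiplies by $g$ and by $g^{-1}$ at rate $m(g)/2$ each. Its law is symmetric. In a unitary representation we have $\mathbb E g_r=e^{-rL}$, where $\langle\phi,L\phi\rangle=\frac12\sum_gm(g)\|\phi-g\phi\|^2$. Thus
$$\mathbb E\|\phi-g_r\phi\|^2=2\langle\phi,(1-e^{-rL})\phi\rangle\le r\sum_gm(g)\|\phi-g\phi\|^2. \tag{3}$$

**Lemma 2.2.** *The upper bounds in Theorems 1.1 and 1.2 hold.*

*Proof.* Consider the action of $g\otimes g$ by conjugation. If $Q$ anticommutes with $P$, a random rotation about $P$ sends $Q\otimes Q$ on average to $\frac12(Q\otimes Q+Q'\otimes Q')$, where $Q'=\mathrm iPQ$. This holds for all three choices of angles. The second moment operator therefore acts on the vectors $\sum_Qf(Q)\,Q\otimes Q$ as the Pauli chain acts on $f$.

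If $f$ has mean zero, this vector has zero Clifford average, so it is orthogonal to the invariant vectors. In the subgroup case of Theorem 1.2, the same orthogonality holds for any eigenfunction of the Laplacian with nonzero eigenvalue. ∎

For the lower bounds we may assume $\lambda>0$.

## 3 The special case of uniform weights

The next proof is the triangle counting of [BH26], which follows [Cap08].

**Lemma 3.1.** *Let $N$ be a closed set of axes whose rotations generate a dense subgroup of $G$. If each element of $N$ has at least $|N|/10$ neighbors in $N$, then $\sum_{v\in N}\delta(v)^2\ge c|N|$.*

*Proof.* Put $H=\sum_{v\in N}(1-K_v)$. Each anticommuting pair lies in a unique triangle $\triangle=\{u,v,u+v\}$. Let $H_\triangle$ be the sum of its three terms.

For continuous angles, the nonzero eigenvalues of $H_\triangle$ are at least $5/4$ [HLT24, Corollary 4.2]. For Clifford angles, $H_\triangle$ is central in the group algebra of the octahedral group, and its values on the five irreps are $0,3,\frac32,3,2$. Products of commuting projectors are positive, and each axis lies in at least $|N|/20$ triangles. In both cases, then,
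$$H^2\succeq\sum_\triangle(H_\triangle^2-H_\triangle)\succeq\frac14\sum_\triangle H_\triangle\succeq\frac{|N|}{80}H .$$
Since $H$ has no kernel, the claim follows from (2).

For $T$ angles, the rotations of a triangle generate a dense subgroup of $\mathsf{PU}(2)$ with algebraic entries. Such a set has a spectral gap uniform over all representations [BG12]. So on each triangle the continuous costs are bounded by a constant times the sum of the $T$ costs. Summing over triangles reduces the claim to the continuous case. ∎

Waiting for the Pauli chain to mix gives a first bound. It loses a factor of $n$, but it settles all bounded $n$.

**Corollary 3.2.** *In Theorem 1.1 and in the first part of Theorem 1.2, $\Delta\ge c\lambda/n$.*

*Proof.* Some axis $b$ has $\delta(b)^2=O(\mathcal E)$. Run the walk of $\xi_0$ for a time $r=O(n/\lambda)$ after which the law of $g_rb$ dominates half the uniform law. By (2) and (3), the average of $\delta^2$ over $\mathbf P_n$ is at most $2\,\mathbb E(\delta(b)+2|g_r|)^2=O(n\mathcal E/\lambda)$. Now apply Lemma 3.1. ∎

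## 4 A spectral gap bound by controlled Pauli gates

Let $U\le V$ have rank at least $6$, and let $G$ be the closed group generated by the rotations about $N(U)$. The full groups correspond to $U=V$ with $n\ge3$. Every Clifford below is a product of quarter turns about $N(U)$. It acts on $U$, on the dual space $U^*$, and on $\ell^2(U^*)$.

Fix an axis $b\in N(U)$ and a Hermitian $a\in\mathcal P$ with class in $U$ such that $\langle a,b\rangle=1$. For $x\in\mathcal P$ with class in $U\cap a^\perp$, define
$$\Lambda(x)=\frac{1+a}2+\frac{1-a}2\,x .$$
This is a homomorphism with $\Lambda(-1)=a$ and $\Lambda(-a)=1$. If $y$ and $y+a$ are axes that commute with $a$, then
$$\Lambda(\hat y)=e^{\pi\hat y/4}e^{-\pi a\hat y/4},\qquad\text{so}\qquad|\Lambda(\hat y)|\le\delta(y)+\delta(y+a). \tag{4}$$
The set $N(U\cap a^\perp)$ is invariant under adding $a$, and it spans $U\cap a^\perp$ by Lemma 2.1. Hence every $\Lambda(x)$ lies in $G$.

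For $\ell\in U^*$ put
$$\Pi(\ell)=\mathbb E_x\,(-1)^{\ell(x)}\rho(\Lambda(x)),\qquad F_b(\ell)=\mathbf 1[\ell(b)=0]\ \|\Pi(\ell)\psi\| .$$
The functionals with $\ell(b)=0$ restrict bijectively to the dual of $U\cap a^\perp$. Their $\Pi(\ell)$ are therefore mutually orthogonal projectors with sum $(1+\rho(a))/2$. We write $F=F_b$.

**Proposition 4.1.** $\ \delta(b)+|a|+\|F\mathbf 1_{\ell\ne0}\|\ge c$.

*Proof.* Call the left side $s$. We have $\|\psi-\Pi(0)\psi\|\le s$, so $|\Lambda(x)|\le2s$ for all $x$.

Let $v\in N(U)$ anticommute with $a$, and take $x=\hat v\hat b^{-1}$. Then $x\hat b=\hat bx^{-1}=\hat v$. Since $\hat b$ exchanges the eigenspaces of $a$, we get $\Lambda(x)\hat b\Lambda(x)^{-1}=\hat v$. Thus $\delta(v)\le5s$.

If $v\in N(U)$ commutes with $a$, Lemma 2.1 gives $y\in N(U)$ that anticommutes with both. Then $v=T_y(v+y)$, and both $y$ and $v+y$ anticommute with $a$. Thus $\delta(v)\le15s$. Lemma 3.1 applies to $N(U)$ by Lemma 2.1 and finishes the proof. ∎

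It remains to show that $F$ is nearly invariant under the walk. The following lemma deals with gates that move the control $a$.

**Lemma 4.2.** *Let $g$ be a Clifford and let $W\le U$ contain $a$, $b$ and $gb$. Suppose that*

1. *$|\Lambda(x)|\le s$ for every $x$ with class in $W\cap a^\perp$, and*
2. *some product $k$ of quarter turns about axes in $N(W)$ has $|k|\le s$, and $kg$ commutes with $a$.*

*Then $\|F-gF\|\le|g|+5s$. If $g$ itself commutes with $a$ and fixes $b$, then $\|F-gF\|\le|g|$ without these hypotheses.*

*Proof.* For any Clifford $h$ commuting with $a$, we have $h\Lambda(x)h^{-1}=\Lambda(hxh^{-1})$. Hence
$$(hF_b)(\ell)=\mathbf 1[\ell(hb)=0]\ \|\Pi(\ell)\rho(h)\psi\| .$$
Orthogonality of the projectors gives $\|hF_b-F_{hb}\|\le|h|$. This proves the last sentence.

Now take $h=kg$, so that $hb\in W$. Let $W^0\le U^*$ be the annihilator of $W$. The functions $F_b$ and $F_{hb}$ agree on $W^0$. Off $W^0$, each has norm at most the distance from $\psi$ to its average over the group in hypothesis 1, which is at most $s$. So $\|F_{hb}-F\|\le2s$. Also $k$ fixes $W^0$ pointwise, so $\|kF-F\|\le2s$. Therefore
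$$\|gF-F\|=\|hF-kF\|\le|h|+4s\le|g|+5s. \qquad ∎$$

## 5 Arbitrary Clifford ensembles

We prove Theorem 1.1. By Corollary 3.2 we may assume that $n$ is large; for part (b), note that $\lambda(\xi)\ge\lambda(\nu)/2$. Take $U=V$, $a=Z_1$ and $b=X_1$. Let $\tau=\max_{u\in B}\delta(u)$, so that $\tau^2=O(\mathcal E)$.

The nonzero functionals with $\ell(z)=0$ are the $\langle Q,\cdot\rangle$ with $Q\in\mathbf P_n$. Restricting $F$ to them gives a function $f\ge0$ on $\mathbf P_n$ that vanishes at every $Q$ anticommuting with $b$. The gate $\Lambda(\mathrm i)$ is a quarter turn about $Z_1$, so $\|F\mathbf 1_{\ell(z)=1}\|\le\tau$. Proposition 4.1 now gives
$$\tau+\|f\|\ge c. \tag{5}$$

Say that a Clifford $g$ is *linked* if some element of $gB$ anticommutes with some element of $B$.

**Lemma 5.1.** *If $g$ is linked, then $\|f-gf\|=O(\tau+|g|)$.*

*Proof.* The set $C=B\cup gB$ is connected, and its closure has costs $O(\tau+|g|)$. We check the hypotheses of Lemma 4.2 for $W=\operatorname{span}C$.

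Write the elements of $gB$ as $P\otimes Q$, with $P$ on the first two qubits. Modulo $z$, those with $P\neq\mathbf 1$ form the complement of a proper subspace of $\operatorname{span}gB$, so they span it. For each of them, $\overline C$ contains $P'\otimes Q$ for all $P'\ne\mathbf 1$.

It follows that $W\cap a^\perp$ is spanned by $z$, $a$, $X_2$, $Z_2$ and these operators $X_2\otimes Q$. We have already treated $\Lambda(\mathrm i)$ and $\Lambda(-a)$. For each remaining generator $y$, both $y$ and $y+a$ lie in $\overline C$, so (4) applies. Since $\dim W\le9$, hypothesis 1 follows.

For hypothesis 2, a path in $C$ gives a bounded product of quarter turns that takes $gZ_1g^{-1}$ to $\pm Z_1$. The gate $R_b^2$ corrects the sign if necessary. ∎

Linked elements may be rare. The next lemma shows that rare elements are enough.

**Lemma 5.2.** *Let $0<\alpha\le1$ and suppose $\eta=\alpha^2/20\ge1/|\mathbf P_n|$. Let $\sigma$ be a distribution on $\mathsf{Cl}_n$ whose averaging operator has norm at most $\eta$ on mean-zero functions on $\mathbf P_n$. If $\|f-gf\|\le s$ with $\sigma$-probability at least $\alpha$, then $\|f\|\le7s$.*

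*Proof.* Let $\sigma'\le\sigma/\alpha$ be $\sigma$ conditioned on this event. The function $gf$ vanishes at every $Q$ anticommuting with $gb$, so
$$\sum_Qf(Q)^2\Pr_{g\sim\sigma'}[\langle Q,gb\rangle=1]\le s^2 .$$
Let $A$ be the set of $Q$ for which this probability is at most $1/4$, and put $f_1=f\mathbf 1_A$. Then $\|f-f_1\|\le2s$.

The set $A$ is small. Under $\sigma'$, the law of $gb$ has point masses at most $2\eta/\alpha$, and its Fourier transform on $\mathbb F_2^{2n}$ is at least $1/2$ on $A$. Parseval's identity gives $|A|/4\le4^n\cdot2\eta/\alpha$, so $|A|/|\mathbf P_n|\le9\eta/\alpha$.

Since $f_1\ge0$,
$$\mathbb E_{\sigma'}\langle f_1,gf_1\rangle\le\frac1\alpha\,\mathbb E_\sigma\langle f_1,gf_1\rangle\le\frac1\alpha\Big(\eta+\frac{|A|}{|\mathbf P_n|}\Big)\|f_1\|^2\le\frac12\|f_1\|^2 .$$
Hence $\|f_1\|^2\le\mathbb E_{\sigma'}\|f_1-gf_1\|^2\le(5s)^2$. ∎

*Proof of Theorem 1.1.* Put $\alpha=1/(4n^2)$, and choose $r=O(\lambda^{-1}\log n)$ with $e^{-2r\lambda}=\alpha^2/20$. Run the walk of $\xi_0$. By (3), the event $|g_r|^2\le4r\mathcal E$ has probability at least $1/2$.

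Take $n$ independent copies of $g_r$ conditioned on this event. There are at most $n/2$ mutually orthogonal subspaces of rank $4$ in $V$. So two of the $n$ translates of $B$ fail to be orthogonal, and any given pair fails with probability at least $n^{-2}$.

For independent unconditioned copies $g_r$ and $g_r'$, the product $g_r^{-1}g_r'$ has the law of $g_{2r}$. Thus, with probability at least $\alpha$, the element $g_{2r}$ is linked and has $|g_{2r}|^2\le16r\mathcal E$. Lemmas 5.1 and 5.2 give $\|f\|^2=O(\mathcal E\lambda^{-1}\log n)$. By (5), $\mathcal E\ge c\lambda/\log n$.

(a) Here every element in the support of $\xi_0$ is linked. Since $f$ vanishes on more than half of $\mathbf P_n$,
$$\lambda\|f\|^2\le\mathbb E_{\xi_0}\|f-gf\|^2=O(\mathcal E),$$
and (5) gives the claim.

(b) Fix a Clifford $g$. Work modulo $z$, and choose a symplectic basis $u_1,v_1,u_2,v_2$ of a uniformly random translate of $B$, one vector at a time. Given $u_1$, we have $\langle gu_1,v_1\rangle=1$ with probability at least $1/2$. Given $u_1,v_1,u_2$, either $gu_2$ anticommutes with $u_1$ or $v_1$, or $\langle gu_2,v_2\rangle=1$ with probability at least $1/2$. So $g$ is linked with respect to this translate with probability at least $3/4$.

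Put $\alpha=1/8$, and run the walk of $\nu$ alone for the time $r$ with $e^{-r\lambda(\nu)}=\alpha^2/20$. By Markov's inequality, for at least two thirds of the translates, $g_r$ is linked with probability at least $1/4$. This set of translates does not depend on $\rho$ or $\psi$. For each of them, (3) shows that with probability at least $\alpha$ the element $g_r$ is linked and has $|g_r|^2\le32r\mathcal E$. Lemmas 5.1 and 5.2 and inequality (5), conjugated by $h$, finish the proof. ∎

## 6 Weighted Pauli rotations

For Theorem 1.2 no two-qubit gate is supplied, so we must find a place for the control among the generators.

### 6.1 Blocks and free sets

A *block* is a connected set $B$ of six axes whose span has rank $6$ and for which $\overline B=N(\operatorname{span}B)$. We use one classification theorem.

**Theorem 6.1** ([Cuy21]; see also [Sev05]). *Every connected set of axes that is not free contains a block.*

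In [Cuy21] this is a statement about graphs. A connected graph that is not the line graph of a multigraph, with adjacency meaning exactly one common endpoint, has an induced subgraph that is the graph of a basis of nonsingular vectors whose reflections generate $\mathsf O_6^-(\mathbb F_2)$. Six axes with such a graph have the same Gram matrix as that basis, so they form a block.

The next lemma belongs to the classification of transvection groups and Pauli Lie algebras [Jan83, ACEB24, GHZ26]. We include a proof.

**Lemma 6.2.** *If $C$ is connected and contains a block, then $\overline C=N(\operatorname{span}C)$.*

*Proof.* The inclusion $\subseteq$ is clear. For the other, start from the span of the block and enlarge a subspace $W$ that satisfies $N(W)\subseteq\overline C$. If $W\ne\operatorname{span}C$, connectivity gives $u\in C\setminus W$ with $u\notin W^\perp$. Put $W'=W+\mathbb F_2u$.

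Let $v\in N(W')\setminus W$. Then $v\notin W^\perp$, since otherwise $v\in\operatorname{rad}W'$. We may assume $u+v\notin\operatorname{rad}W$: if this fails, replace $u$ by $T_yu\in\overline C$ for some $y\in N(W)$ that anticommutes with $u$. The conditions
$$\langle y,u\rangle=1,\qquad\langle y,v\rangle=1+\langle u,v\rangle$$
on $y\in W$ are then independent. By Lemma 2.1 they have at least $|W|/16$ solutions with $q(y)=1$. At most $|W|/32$ of these have $y$ or $y'=y+u+v$ in $\operatorname{rad}W$. For any other solution, $y,y'\in N(W)$ and $v=T_{y'}T_yu\in\overline C$.

The remaining elements $v$ of $N(W')\setminus N(W)$ lie in $\operatorname{rad}W$ and anticommute with $u$. For these, $v=T_u(u+v)$ with $u+v\in N(W')\setminus W$. ∎

**Lemma 6.3.** *Let $D$ be connected and free, with labels $\partial u\subseteq X=\bigcup_{u\in D}\partial u$. Let $u\in D$ act on pairs $(v,e)$ by $T_u$ on $v$ and by the transposition $\partial u$ on $e\subseteq X$. Call $v$ a* lift *of $e$ if $(v,e)$ is in the orbit of some $(u,\partial u)$. Then every two-element subset of $X$ has a lift, and lifts $v,v'$ of $e,e'$ satisfy $\langle v,v'\rangle=|e\cap e'|\bmod2$. In particular, $\overline D$ is free.*

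*Proof.* The transpositions connect $X$, so they generate its symmetric group. This proves the first claim.

View subsets of $X$ as vectors in $\mathbb F_2^X$. The forms $\langle v,v'\rangle$ and $e\cdot e'$ agree on the span of the pairs $(u,\partial u)$. On this span, $u$ acts by $(v,e)\mapsto(v,e)+\langle u,v\rangle(u,\partial u)$, so the orbit stays in the span. Finally, every element of $\overline D$ is a lift. ∎

### 6.2 Separating fast and slow generators

Let $S$ be connected and not free, and put $U=\operatorname{span}S$. By Theorem 6.1 and Lemma 6.2, $\overline S=N(U)$, so Section 4 applies. Put
$$\mu=\sum_{u\in S}w_u\,\delta(u)^2\le4\mathcal E,\qquad L=\sum_{u\in S}w_u\,\frac{1-T_u}2 .$$
On $\ell^2(\mathbf P_n)$, the operator $L$ is the Laplacian of the Pauli chain.

Choose a block $B\subseteq S$ that minimizes $\tau=\max_{u\in B}\delta(u)$. Choose $b\in B$, and use Lemma 2.1 to choose $a$ with class in $\operatorname{span}B$.

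**Lemma 6.4.** *We have $|a|=O(\tau)$. If $B\cup gB$ lies in a connected set $C\subseteq N(U)$ of at most 15 axes with costs at most $s$, then $\|F-gF\|=O(s+|g|)$.*

*Proof.* Let $W=\operatorname{span}C$. By Lemma 6.2, all of $N(W)$ has cost $O(s)$. The set $N(W\cap a^\perp)$ spans $W\cap a^\perp$ and is invariant under adding $a$. So (4) gives hypothesis 1 of Lemma 4.2. The case $C=B$, $x=-1$ gives $|a|=O(\tau)$.

By Lemma 2.1, some $y\in W$ has $q(y)=0$ and $\langle y,a\rangle=\langle y,ga\rangle=1$. Then $y+a$ and $y+ga$ lie in $N(W)$, and $T_{y+a}T_{y+ga}$ maps $ga$ to $a$. Correcting the sign by $R_b^2$ gives hypothesis 2. ∎

In particular,
$$\|F-T_uF\|=O(\tau+\delta(u))\qquad(u\in S). \tag{6}$$
Indeed, if $u$ commutes with $B$, use the last sentence of Lemma 4.2. Otherwise take $C=B\cup T_uB\cup\{u\}$.

The term $\tau$ in (6) is too large for generators of high weight and low cost. We remove it by averaging over those generators.

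**Proposition 6.5.** *There is $F'\in\ell^2(U^*)$ with $\|F-F'\|=O(\tau)$ and $\langle F',LF'\rangle=O(\mu)$.*

*Proof.* If $\tau=0$, take $F'=F$. Otherwise $\mu>0$. Call $u\in S$ *fast* if $\delta(u)<\tau$, and *slow* otherwise. The fast axes contain no block, so each of their connected components is free.

Run the walk with $m(R_u)=w_u/2$ for fast $u$ until time $r=\tau^2/\mu$, and write $g=g_r$. By (3), $\mathbb E|g|^2\le\tau^2$. We claim that
$$\mathbb E\|F-gF\|^2=O(\tau^2). \tag{7}$$
If all fast axes commute with $B$, this follows from the last sentence of Lemma 4.2. Otherwise fix a fast axis $u_0$ adjacent to $B$. Let $D$ be its component among the fast axes, with $X$ and $\partial$ as in Lemma 6.3, and fix $i\in\partial u_0$.

*(Step 1: follow one fermion.)* Apply the transposition $\partial u$ whenever the walk uses some $u\in D$. This produces a random permutation $\pi$ of $X$. The other fast axes fix $\overline D$ pointwise, so $gu_0$ is a lift of $\pi(\partial u_0)$.

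Let $\phi(x)$ be the least cost of a lift of $\{i,x\}$, and let $\phi(i)=0$. If $u\in D$ and $\partial u=\{x,y\}$, then $|\phi(x)-\phi(y)|\le2\delta(u)$. For $i\notin\{x,y\}$, this holds because $T_u$ exchanges the lifts of $\{i,x\}$ and $\{i,y\}$. For $i\in\{x,y\}$, it holds because $u$ is itself a lift. A transposition moves only two points, so (3) gives
$$\mathbb E\,\phi(\pi i)^2\le\mathbb E\|\phi-\phi\circ\pi\|^2_{\ell^2(X)}\le4r\mu=4\tau^2 .$$

*(Step 2: link the two blocks.)* We connect $u_0$ to $gu_0$ by at most one more axis.

- If $\partial u_0$ and $\pi(\partial u_0)$ share exactly one point, the two axes anticommute.
- If they are disjoint, a cheapest lift of $\{i,\pi i\}$ anticommutes with both axes.
- If they are equal, any neighbor of $u_0$ in $D$ anticommutes with both axes. If there is no such neighbor, then $gu_0=u_0$.

Together with $B$ and $gB$, this gives a connected set of at most 15 axes with costs at most $\tau+2|g|+\phi(\pi i)$. Lemma 6.4 proves (7).

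*(Step 3: smooth.)* Let $L_{\mathrm f}$ be the fast part of $L$, and put $F'=e^{-rL_{\mathrm f}}F$. By (3) and (7), $\langle F,(1-e^{-rL_{\mathrm f}})F\rangle=O(\tau^2)$. For $x\ge0$, both $(1-e^{-x})^2$ and $xe^{-2x}$ are at most $1-e^{-x}$. Hence
$$\|F-F'\|=O(\tau),\qquad\langle F',L_{\mathrm f}F'\rangle=O(\tau^2/r)=O(\mu).$$
For slow $u$ we have $\tau\le\delta(u)$, so (6) gives $\|F'-T_uF'\|=O(\delta(u))$. The slow part of $\langle F',LF'\rangle$ is therefore $O(\mu)$ as well. ∎

*Proof of Theorem 1.2.* We begin with the second part, where $\lambda$ is the least nonzero eigenvalue of $L$ on $\ell^2(\mathbf P_n)$.

*(Step 1: the block is cheap.)* Let $S_1=\{u\in S:\delta(u)^2\le2\mu/\lambda\}$. The other generators have total weight at most $\lambda/2$. Deleting them changes $L$ by at most $\lambda/2$ in norm, so it does not enlarge the kernel. Thus $S_1$ and $S$ have the same orbits on $\mathbf P_n$, and any component $D$ of $S_1$ has $\overline D=\overline S$. By Lemma 6.3, $D$ is not free. It therefore contains a block, and $\tau^2\le2\mu/\lambda$.

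*(Step 2: apply the Pauli chain.)* The Fourier transform identifies $\ell^2(U^*)$ with $\ell^2(U)\subseteq\ell^2(V)$ and commutes with every $T_u$. As a set acted on by Cliffords, $V$ consists of two copies of $\mathbf P_n\cup\{\mathbf 1\}$, namely the classes of $P$ and of $\mathrm iP$. So the nonzero eigenvalues of $L$ on $\ell^2(U^*)$ are at least $\lambda$. By Proposition 6.5, some function $F''$ invariant under all $T_u$ satisfies $\|F-F''\|^2=O(\mu/\lambda)$.

*(Step 3: only the trivial character survives.)* The orbit of $b$ is $N(U)$. By Lemma 2.1, at least a tenth of each nonzero orbit in $U^*$ therefore satisfies $\ell(b)=1$. Since $F$ vanishes there,
$$\|F''\mathbf 1_{\ell\ne0}\|^2\le10\,\|F''\mathbf 1_{\ell(b)=1}\|^2\le10\,\|F-F''\|^2 .$$
So $\|F\mathbf 1_{\ell\ne0}\|^2=O(\mu/\lambda)$, and Proposition 4.1 gives $\mathcal E\ge c\lambda$.

For the first part, Corollary 3.2 lets us assume $n\ge3$. Since $\lambda>0$, the set $\mathbf P_n$ is one orbit. So $S$ is connected, $\overline S=\mathbf P_n$, and the rotations generate the full group.

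By Lemma 6.3, it remains to see that $\mathbf P_n$ is not free. Distinct Pauli operators have distinct commutation patterns, so they would have distinct labels. Then $Z_1,Z_2,Z_3$ would have three disjoint labels, each meeting the two-element label of $X_1X_2X_3$. This is impossible. ∎

## 7 Explicit bounds

We keep the notation of Section 6.2, with $w$ uniform, and put $s^2=\sum_{u\in S}\delta(u)^2=|S|\mu$. Then $\tau\le s$, and Proposition 6.5 gives
$$\|F'\mathbf 1_{\ell(b)=1}\|=O(s),\qquad\sum_{u\in S}\|F'-T_uF'\|^2=O(s^2). \tag{8}$$
By Proposition 4.1, it suffices to bound $\|F'\mathbf 1_{\ell\ne0}\|$ by $O(ns)$ for part (a) and by $O_d(s)$ for part (b).

*Proof of Theorem 1.3(a).* List $S$ as $u_1=b,u_2,\dots$ in order of distance from $b$. A shortest path with $k$ edges is induced, and its Gram matrix has rank at least $k$. So all distances are at most $2n$.

Let $\Omega_j$ be the set of $\ell$ for which $u_j$ is the first axis with $\ell(u_j)=1$. These sets partition $U^*\setminus\{0\}$, and at most $\dim U\le2n+1$ of them are nonempty. For $j>1$, let $u_{p(j)}$ be the first neighbor of $u_j$, which is closer to $b$. Then $T_{u_j}$ maps $\Omega_j$ into $\Omega_{p(j)}$, so
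$$\|F'\mathbf 1_{\Omega_j}\|\le\|F'\mathbf 1_{\Omega_{p(j)}}\|+\|F'-T_{u_j}F'\| .$$
Iterating, and using (8) with the Cauchy–Schwarz inequality, gives $\|F'\mathbf 1_{\Omega_j}\|^2=O(ns^2)$. Summing over the nonempty $\Omega_j$ proves the bound.

For sharpness take $S=\{X_j\}\cup\{Z_jZ_{j+1}\}\cup\{Z_1,Z_2\}$. Its closure is $\mathbf P_n$, by induction from two qubits. The operators $Y_jX_{j+1}\cdots X_n$ and $Z_jX_{j+1}\cdots X_n$, for $j=3,\dots,n$, form a path in the Pauli chain that is attached to the rest only at its first vertex. Take the function that equals $k$ at the $k$-th vertex and vanishes off the path. Its Rayleigh quotient is $O(1/(n^2|S|))$, and Lemma 2.2 applies. ∎

*Proof of Theorem 1.3(b).* The indicator of one element of $S$ shows that $\lambda\le d/|S|$. This gives the upper bound.

For the lower bound, walk around a spanning tree of $S$ starting at $b$. Each axis is visited at most $d+1$ times. Cut the walk into consecutive pieces of length between $m$ and $2m$, where $m=m(d)$ is chosen below. If the walk is shorter than $m$, then $|S|$ is bounded and Lemma 3.1 applies directly.

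Let $I_j$ be the set of axes of $S$ within distance $d$ of the $j$-th piece. Put $I_0=\emptyset$ and $C_j=I_{j-1}\cup I_j$. Each $C_j$ is connected, contains a block, and has $O_d(m)$ elements. Each axis lies in $O_d(1)$ of the sets $C_j$.

Let $\Gamma_j$ be the group generated by $\{T_u:u\in C_j\}$, whose order is bounded in terms of $|C_j|$. Let $\epsilon_j$ be the distance from $F'$ to its average over $\Gamma_j$. By (8), $\sum_j\epsilon_j^2=O_{d,m}(s^2)$. Let $\Omega_j$ be the set of $\ell$ that vanish on $I_1,\dots,I_{j-1}$ but not on $I_j$. The argument of Step 3 in the proof of Theorem 1.2, applied to $\Gamma_1$, gives $\|F'\mathbf 1_{\Omega_1}\|=O(s+\epsilon_1)$.

Now let $j\ge2$, $\ell\in\Omega_j$ and $W=\operatorname{span}C_j$. The orbit $\Gamma_j\ell$ lies in the affine space $\{\ell+\langle v,\cdot\rangle:v\in W\}$. It contains the points with $v\in N(W)$ and $\ell(v)=1$, so it fills at least a tenth of that space.

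The graph on $I_{j-1}$ is connected and has bounded degree, so it has an induced matching of size $\Omega_d(m)$. Its span thus has rank $\Omega_d(m)$, and at most a fraction $2^{-\Omega_d(m)}$ of the affine space vanishes on $I_{j-1}$. Hence $\Omega_j$ occupies at most a fraction $\beta=10\cdot2^{-\Omega_d(m)}$ of each $\Gamma_j$-orbit, and
$$\|F'\mathbf 1_{\Omega_j}\|\le\epsilon_j+\sqrt\beta\ \|F'\mathbf 1_{\Gamma_j\Omega_j}\| . \tag{9}$$

Suppose $\ell\in\Gamma_i\Omega_i\cap\Gamma_j\Omega_j$ with $i<j$. Then $\ell$ is nonzero on $C_i$, while some $\Gamma_j$-translate of it vanishes there. So some element of $C_j$ is adjacent to $C_i$. Each $\ell$ therefore lies in $O_d(m)$ of the sets $\Gamma_j\Omega_j$. Squaring and summing (9) gives
$$\|F'\mathbf 1_{\ell\ne0}\|^2\le O_{d,m}(s^2)+\beta\,O_d(m)\,\|F'\mathbf 1_{\ell\ne0}\|^2 .$$
Choose $m$ so large that the last coefficient is at most $1/2$. ∎
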